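# Sharp Asymptotics for Safe Decision Making: The Constant √(8e)

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernasconi, Cacciamani, Gatti and Trovò gave an $\mathcal O(\sqrt T)$ regret bound for an agent that must keep an unknown linear cost inside an interval at every round, with probability $1-\delta$. We determine how far this bound can be improved asymptotically in three models: Gaussian full feedback, normal-form games, and Gaussian multi-armed bandits. We consider instances with a unique optimal strategy and a positive sensitivity $\kappa$, defined as a Lagrange multiplier times a standard deviation.

As $\delta\to0$ with $\ln(1/\delta)=o(T)$, the least regret that can be guaranteed with probability $1-\delta$ is asymptotic to $\kappa\sqrt{8eT\ln(1/\delta)}$. Without a horizon, the infimum of the almost-sure bounds on $\limsup R^T/\sqrt{T\ln\ln T}$ that eventually safe algorithms can meet on almost every such instance is $\kappa\sqrt{8e}$. The matching upper bounds use confidence regions that shrink when successive blocks of data disagree. Under Gaussian full feedback, dependence on the order of the data is necessary: algorithms based on the empirical mean have constant at least $2+2\sqrt2>\sqrt{8e}$.

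## 1 Introduction

An agent that must satisfy an unknown constraint at every round has to stay some distance from its boundary, and this costs utility. The algorithm BAN-SOLO of Bernasconi et al. [2022] builds a confidence region for the cost vector and plays optimistically in the dual set of that region. For regions of radius $K(\delta)/\sqrt t$, its stated regret bound is $(3R^2/\psi+D)K(\delta)\sqrt T$. Here $R$ and $D$ measure the size of the safe set, and $\psi$ is a safety margin. We ask what should replace this expression when both the algorithm and its analysis are optimal.

The lower bounds we know of for per-round safety concern specially built instances and leave constants undetermined. Pacchiano et al. [2024] give a worst-case bound for linear bandits. Genalti et al. [2025] and Zuo and Stradi [2026] prove bounds of order $\sqrt T$ divided by the Slater margin. In estimation, guarantees that hold at all times are known to require an iterated logarithm [Farrell, 1964, Howard et al., 2021, Duchi and Haque, 2024]. Regret, however, adds up errors from all time scales, so the best width at a single time does not determine it.

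We give sharp asymptotic answers for the three models of Section 2, on instances with a unique optimum and sensitivity $\kappa>0$. Write $L=\ln(1/\delta)$.

- **The tail of the regret.** Let $L\to\infty$ with $L=o(T)$, and fix $1<q<e$. The optimal exponent in $\mathbb P(R^T\ge\kappa\sqrt{8qTL})\approx\delta^{I(q)}$ is $I(q)=q\ln q-q+1$. This is the exponent for a Poisson variable of mean $L$ to exceed $qL$. Since $I(e)=1$, the optimal constant at confidence $1-\delta$ is $\sqrt{8e}\approx4.663$.
- **A law of the iterated logarithm.** On almost every such instance, any algorithm that is eventually safe has $\limsup R^T/\sqrt{T\ln\ln T}\ge\kappa\sqrt{8e}$. This is attainable within any factor $1+\varepsilon$.
- **The order of the data matters.** Under Gaussian full feedback the empirical mean is a sufficient statistic. Nevertheless, algorithms that use only this mean have constant at least $2+2\sqrt2\approx4.828$ at confidence $1-\delta$.

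The upper bounds keep the dual construction of BAN-SOLO, with different confidence regions, blockwise updates and a vanishing amount of exploration.

Several ideas come from earlier work. The passage from random noise to paths of bounded energy is that of Strassen [1964]. Ellipsoids that shrink with the observed residual appear in set-membership filtering [Bertsekas and Rhodes, 1971]. Van Parys et al. [2021] prove the large-deviation optimality of relative-entropy balls for a single decision. Our null set of exceptional instances parallels the theorem of Le Cam [1953] on superefficiency.

## 2 Preliminaries

We first describe the interaction and then define the quantity that governs the regret.

### 2.1 Decision Making with Costs

The agent chooses strategies from a compact convex set $\mathcal X\subset\mathbb R^n$. Strategy $x$ has utility $u(x)=\langle x,y^\star\rangle$ and cost $c(x)=\langle x,\omega^\star\rangle$. The safe set is $\mathcal X^\star=\{x\in\mathcal X: c(x)\in[\alpha,\beta]\}$, where $\alpha=-\infty$ is allowed. The regret is
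$$R^T=\sum_{t=1}^T\operatorname{gap}(x^t),\qquad \operatorname{gap}(x)=\max_{\mathcal X^\star}u-u(x).$$
An unknown parameter $\nu^\star$ determines $y^\star$, $\omega^\star$ and the law of the feedback $\ell^t$, in one of three ways.

- **(F) Full feedback.** Here $\nu^\star=(y^\star,\omega^\star)$, and the $\ell^t$ are i.i.d. with law $\mathcal N(\nu^\star,\mathrm{Id})$.
- **(G) Normal-form games.** Here $\mathcal X$ is the simplex, $U,B\in\mathbb R^{n\times N}$ are known, and $\nu^\star$ is a fully mixed strategy of the opponent. We have $y^\star=U\nu^\star$ and $\omega^\star=B\nu^\star$. The $\ell^t$ are i.i.d. with law $\nu^\star$.
- **(M) Multi-armed bandits.** Here $\mathcal X$ is the simplex and $\nu^\star_i=(y^\star_i,\omega^\star_i)$. An arm $i\sim x^t$ is drawn. The agent observes $i$ and a fresh sample from $\mathcal N(\nu^\star_i,\mathrm{Id})$.

The agent knows a starting strategy $x^0$, which has full support in (M). An *instance* is any parameter for which $\alpha<c(x^0)<\beta$.

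An algorithm chooses $x^t$ as a Borel function of the past feedback and a random seed. It is *$\delta$-safe* if, on every instance, all its strategies are safe with probability at least $1-\delta$. It is *horizon-free* if it runs forever.

### 2.2 Sensitivity of an Instance

Let $V(s)=\max\{u(x):x\in\mathcal X,\ \alpha+s\le c(x)\le\beta-s\}$. This function is concave and non-increasing. Hence
$$\lambda=\lim_{s\downarrow0}\frac{V(0)-V(s)}{s}$$
exists and is finite, and every safe $x$ satisfies
$$\operatorname{gap}(x)\ge\lambda\min\{\beta-c(x),\,c(x)-\alpha\}.\tag{1}$$

**Definition 1.** *Suppose that the optimal safe strategy $x^\star$ is unique. Set*
$$\sigma^2=\|x^\star\|^2\ \text{ in (F)},\qquad \sigma^2=\operatorname{Var}_{j\sim\nu^\star}\big[(B^\top x^\star)_j\big]\ \text{ in (G)},\qquad \sigma^2=1\ \text{ in (M)}.$$
*The sensitivity is $\kappa=\lambda\sigma$. An instance is regular if $x^\star$ is unique and $\kappa>0$.*

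On a regular instance $c(x^\star)\in\{\alpha,\beta\}$. The two cases are symmetric under negation of the costs, so the proofs treat $c(x^\star)=\beta$.

**Additional Notation.** Norms are Euclidean, $L=\ln(1/\delta)$, and $I(q)=q\ln q-q+1$. The function $I$ increases from $0$ to $1$ on $[1,e]$. The *small-$\delta$ regime* means any sequence of pairs $(T,\delta)$ with $L\to\infty$ and $L/T\to0$. The instance stays fixed, and the algorithm may depend on $(T,\delta)$.

### 2.3 Structure of the Paper

Section 3 solves a deterministic problem in which the noise has bounded energy. Section 4 turns its extremal solution into lower bounds. Section 5 gives an algorithm whose regret is controlled by the same problem. Complete proofs are in the appendix.

## 3 An Extremal Inequality for Noise of Bounded Energy

We start with an informal motivation. Rescale time to $[0,1]$ and measure the noise in units of $\sigma\sqrt{2L/T}$. A noise profile $z$ then has probability about $\delta^{\int z^2}$. At time $s$, a safe agent must guard against every shift $\theta$ of the cost for which the data so far have probability above $\delta$. These are the shifts with $\int_0^s(z-\theta)^2<1$. The following theorem computes the largest total margin that this can force.

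**Theorem 1.** *Let $q\in(1,e]$. Suppose that $z\in L^2[0,1]$ and an integrable function $\theta$ satisfy*
$$\int_0^1z(t)^2\,dt\le I(q),\qquad \int_0^s\big(z(t)-\theta(s)\big)^2dt\le1\quad\text{for all }s\in(0,1].$$
*Then $\int_0^1\theta(s)\,ds\le2\sqrt q$. Equality holds for a pair in which $\theta$ is positive, continuous and decreasing.*

### 3.1 Sketch of the Proof of Theorem 1

Let $\mu(s)$ be the mean of $z$ on $[0,s]$, and let $E(s)=1-\int_0^s(z-\mu(s))^2$. The constraint on $\theta$ gives $\theta\le\mu+\sqrt{E/s}$. Two effects compete. **(i)** Noise that is large early and small later makes $\int\mu$ large. **(ii)** Such variation uses up $E$, which narrows all later margins.

The potential $A(s)\sqrt{E(s)}$ balances these effects when $A'=-s^{-1/2}-1/(2A)$. This equation has an explicit parametric solution, which yields both the bound and the extremal pair.

## 4 Lower Bounds for Safe Algorithms

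The first bound holds on each regular instance, even for an algorithm designed with that instance in mind.

**Theorem 2.** *Fix a regular instance of (F), (G) or (M), and $q\in[1,e)$. In the small-$\delta$ regime, all $\delta$-safe algorithms satisfy*
$$\mathbb P\big(R^T\ge\kappa\sqrt{8qTL}\big)\ge\delta^{\,I(q)+o(1)}.$$

Since $I(q)<1$, no bound with a constant below $\kappa\sqrt{8e}$ can hold with probability $1-\delta$. The second bound does not involve a confidence level.

**Theorem 3.** *Fix a horizon-free algorithm for (F), (G) or (M). On every regular instance outside a Lebesgue-null set, almost surely either infinitely many strategies are unsafe or*
$$\limsup_{T\to\infty}\frac{R^T}{\sqrt{T\ln\ln T}}\ge\kappa\sqrt{8e}.$$

On these instances, the event that the agent is always safe and has $R^T=\mathcal O(\sqrt T)$ therefore has probability zero. Appendix E shows that the null set cannot be removed.

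Call an algorithm for (F) *order-blind* if $x^{t+1}$ depends on the feedback only through $\ell^1+\dots+\ell^t$. This includes BAN-SOLO with any regions computed from the current empirical mean.

**Theorem 4.** *Fix a regular instance of (F), and $q\ge1$ with $\sqrt{8q}<2+2\sqrt2$. In the small-$\delta$ regime, all order-blind $\delta$-safe algorithms satisfy*
$$\mathbb P\big(R^T\ge\kappa\sqrt{8qTL}\big)\ge\delta^{\,2(\sqrt q-1)^2+o(1)}.$$

The exponent $2(\sqrt q-1)^2$ is below $1$ throughout this range, which extends past $q=e$.

## 5 Algorithm

Fix an integer $k\ge2$. Divide time into blocks $b=1,2,\dots$ of lengths $m_b=\lceil(1+1/k)^b\rceil$. The agent plays a single strategy $x_b$ throughout block $b$.

Let $\hat\nu_b$ be the empirical estimate of $\nu^\star$ from block $b$ alone. In (M), let $\hat x_b$ be the vector of arm frequencies in that block. The *deviance* of a candidate parameter $\nu$ is
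$$D_b(\nu)=m_b\cdot\begin{cases}\tfrac12\|\hat\nu_b-\nu\|^2&\text{in (F)},\\[2pt] \mathrm{KL}(\hat\nu_b\,\|\,\nu)&\text{in (G)},\\[2pt] \tfrac12\sum_{i:\hat x_{b,i}>0}\hat x_{b,i}\|\hat\nu_{b,i}-\nu_i\|^2+\mathrm{KL}(\hat x_b\,\|\,x_b)&\text{in (M)}.\end{cases}$$
Candidates range over $\mathbb R^{2n}$ in (F) and (M), and over the closed simplex in (G).

Let $W_b=\{j\ge1:b-k^2<j\le b\}$ and $S_b(\nu)=\sum_{j\in W_b}D_j(\nu)$. Put $d=2n$ in (F) and (M), and $d=N$ in (G). Define
$$\delta_b=\frac{\delta}{(2k+1)(1+|b-b_0|)^{1+1/k}},\qquad L_b=\Big(1+\frac1k\Big)\Big(\ln\frac1{\delta_b}+dk^2\ln(k+1)\Big).$$
If the horizon is known, choose $b_0$ so that round $T$ lies in block $b_0+1$. In the horizon-free version, set $b_0=0$.

> **Algorithm 1** BAN-SOLO with block deviances
>
> 1. $x_1\leftarrow x^0$
> 2. **for** $b=1,2,\dots$ **do**
> 3. &emsp;Play $x_b$ for $m_b$ rounds, and set $\mathcal V_b\leftarrow\{\nu:S_b(\nu)\le L_b\}$
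> 4. &emsp;Let $\mathcal Y_b$ and $\mathcal W_b$ be the sets of utility and cost vectors of the candidates in $\mathcal V_b$
> 5. &emsp;$\mathcal X_b\leftarrow\{x\in\mathcal X:\langle x,\omega\rangle\in[\alpha,\beta]\ \ \forall\omega\in\mathcal W_b\}$
> 6. &emsp;**if** $\mathcal V_b$ is empty or unbounded, or $\mathcal X_b$ is empty, **then** $\tilde x_b\leftarrow x^0$
> 7. &emsp;**else** choose $\tilde x_b\in\arg\max_{x\in\mathcal X_b}\max_{y\in\mathcal Y_b}\langle x,y\rangle$
> 8. &emsp;$x_{b+1}\leftarrow(1-\gamma_b)\tilde x_b+\gamma_bx^0$, where $\gamma_b=\min\{1,(L_b/m_b)^{3/4}\}$

In (F), the region $\mathcal V_b$ is a ball around the pooled mean $\bar\nu$ of the blocks in $W_b$. Its squared radius is
$$\frac{2L_b-\sum_{j\in W_b}m_j\|\hat\nu_j-\bar\nu\|^2}{\sum_{j\in W_b}m_j}.$$
The agent thus becomes less cautious when the blocks disagree. Large disagreement is itself rare, so the overall probability of a violation stays below $\delta$.

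**Theorem 5.** *In (F), (G) and (M), Algorithm 1 is $\delta$-safe. For every $\varepsilon>0$ there is a $k$, depending only on $\varepsilon$, such that the following hold on every regular instance.*

*(i) With a known horizon, eventually in the small-$\delta$ regime, with probability at least $1-\delta$ all strategies are safe and*
$$R^T\le(1+\varepsilon)\kappa\sqrt{8eTL}.$$
*Moreover, $\mathbb P\big(R^T>(1+\varepsilon)\kappa\sqrt{8qTL}\big)=\mathcal O(\delta^{I(q)})$ for each $q\in(1,e]$.*

*(ii) For fixed $\delta\in(0,1)$, the horizon-free version almost surely plays only finitely many unsafe strategies and satisfies*
$$\limsup_{T\to\infty}\frac{R^T}{\sqrt{T\ln\ln T}}\le(1+\varepsilon)\kappa\sqrt{8e}.$$

The proof uses only that $\tilde x_b$ maximizes $\langle\cdot,y\rangle$ over $\mathcal X_b$ for some $y\in\mathcal Y_b$. The bilinear problem in line 7 can therefore be replaced by a convex one.

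## 6 Conclusions

On regular instances of the three models, the dual construction of BAN-SOLO comes arbitrarily close to the optimal asymptotic regret when it is given suitable regions. The optimal constant is $\kappa\sqrt{8e}$. Under full feedback, the empirical mean alone cannot attain it. These results keep the instance fixed, so they do not address finite-time dependence on the dimension. We have not treated non-unique optima, the case $\kappa=0$, or sequential games.

## A Structure of the Appendix

- Appendix B proves the extremal inequality.
- Appendix C proves the three lower bounds.
- Appendix D analyzes Algorithm 1.
- Appendix E works out examples.

## B Proofs Omitted from Section 3

*Proof of Theorem 1.* Define
$$\mu(s)=\frac1s\int_0^sz,\qquad w=\mu-z,\qquad E(s)=1-\int_0^sz^2+s\mu(s)^2.$$
Then $E\ge0$, $E(0+)=1$ and $E'=-w^2$ almost everywhere. Also $\int_0^s(z-\theta(s))^2=1-E(s)+s(\theta(s)-\mu(s))^2$. Hence $\theta\le\mu+\sqrt{E/s}$, and
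$$\int_0^1\theta\le\mu(1)+\int_0^1\Big(w+\sqrt{E/s}\Big)ds.\tag{2}$$

Let $p_1=\frac12\ln q\in(0,\frac12]$ and $A_0=e^{p_1}/p_1$. Parametrize $s\in[0,1]$ by $p\in[0,p_1]$, and define $A(s)$, through
$$\sqrt s=A_0\,pe^{-p},\qquad A=A_0(1-p)e^{-p}.$$
Then $ds=2A_0^2p(1-p)e^{-2p}dp$ and $dA=-A_0(2-p)e^{-p}dp$. It follows that $A'=-s^{-1/2}-1/(2A)$. Where $E>0$, the AM–GM inequality gives
$$-(A\sqrt E)'=\sqrt{E/s}+\frac{\sqrt E}{2A}+\frac{Aw^2}{2\sqrt E}\ \ge\ \sqrt{E/s}+w.\tag{3}$$
If $E$ vanishes somewhere, apply (3) to $E+\eta$ and let $\eta\downarrow0$ after integrating. With (2), we obtain
$$\int_0^1\theta\le A_0+\mu(1)-A(1)\sqrt{E(1)}.\tag{4}$$

Now $A(1)=(1-p_1)/p_1$, $1-I(q)=(1-2p_1)e^{2p_1}$, and $E(1)\ge\mu(1)^2+1-I(q)$. By Cauchy–Schwarz,
$$A(1)\sqrt{E(1)}\ge\mu(1)+\sqrt{(A(1)^2-1)(1-I(q))}=\mu(1)+(1-2p_1)A_0.$$
So the right side of (4) is at most $2p_1A_0=2\sqrt q$.

For equality, set
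$$w=\frac{e^{2p}}{A_0},\qquad \mu(s)=p_1e^{p_1}+\int_s^1\frac{w(t)}t\,dt,\qquad z=\mu-w.$$
Then $z=\mathcal O(1+\ln(1/s))$ is square-integrable. Since $(s\mu)'=z$ and $s\mu\to0$ at $0$, the function $\mu$ is the running mean of $z$. Integrating $E'=-w^2$ gives $E=(1-p)^2e^{2p}$. Therefore $\int_0^1z^2=1-E(1)+\mu(1)^2=I(q)$. Also $Aw=\sqrt E$, so (3) is an equality.

The function $\theta=\mu+\sqrt{E/s}$ is feasible, positive, continuous and decreasing. Its integral equals the right side of (4), namely
$$e^{p_1}\Big(\frac1{p_1}+p_1-\frac{(1-p_1)^2}{p_1}\Big)=2\sqrt q.\qquad\square$$

## C Proofs Omitted from Section 4

### C.1 A Scalar Problem

Let $P_\theta(dz)=e^{\theta z-\Lambda(\theta)}P_0(dz)$, with $\Lambda$ finite on $\mathbb R$. Let $J$ be a compact interval of positive length on which $\Lambda''\le1$. Under $\mathbb P_\theta$, the observations $Z_1,Z_2,\dots$ are i.i.d. with law $P_\theta$.

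An *estimator* is a sequence $\bar\theta_t\in J$, where $\bar\theta_t$ depends on $Z_1,\dots,Z_{t-1}$ and an independent seed. In this subsection $L$ is any positive number.

**Lemma 1.** *Let $\theta,\theta_1,\dots,\theta_m\in J$ satisfy $\sum_t(\theta_t-\theta)^2\le2aL$ with $a\le1$. Let $\widetilde{\mathbb P}$ draw $Z_t\sim P_{\theta_t}$ independently. For every $\eta>0$ and every event $F$ determined by $Z_1,\dots,Z_m$ and the seed,*
$$\widetilde{\mathbb P}(F)\le e^{(a+\eta)L}\,\mathbb P_\theta(F)+\frac2{\eta^2L}.$$

*Proof.* The log-likelihood ratio is $\sum_t[(\theta_t-\theta)Z_t-\Lambda(\theta_t)+\Lambda(\theta)]$. Since $\Lambda''\le1$, under $\widetilde{\mathbb P}$ it has mean at most $aL$ and variance at most $2L$. By Chebyshev's inequality, it exceeds $(a+\eta)L$ with probability at most $2/(\eta^2L)$. Change measure on the complementary event. $\square$

**Lemma 2.** *Let $1\le q<e$ and $I(q)<\rho<1$. There are $\eta\in(0,1-\rho]$, an integer $K$, constants $H,L_0$, and $v_1,\dots,v_K\in[0,H]$, depending only on $q$ and $\rho$, with the following property.*

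*Let $L\ge L_0$, let $K$ divide $T$, put $r=\sqrt{2L/T}$, and suppose $[\theta-Hr,\theta+Hr]\subset J$. Then every estimator satisfies at least one of:*

*(a) for some $j$, the parameter $\theta'=\theta+rv_j$ has $\mathbb P_{\theta'}\big(\min_{t\le T}\bar\theta_t<\theta'-\eta r\big)>e^{-(1-\eta)L}$;*

*(b) $\mathbb P_\theta\big(\sum_{t\le T}(\bar\theta_t-\theta)\ge(2\sqrt q+\eta)rT\big)\ge e^{-\rho L}$.*

*Proof.* Choose $q'>q$ with $I(q')<\rho$, and take the extremal pair of Theorem 1 for $q'$. Let $z_i$ be the average of its first function on $[(i-1)/K,i/K]$. Let $v_j$ be the value of its second function at $j/K$. By monotonicity, $K^{-1}\sum_jv_j\to2\sqrt{q'}$.

Fix a large $K$, and multiply all $z_i$ and $v_j$ by a factor slightly below $1$. By Jensen's inequality, for some $\eta\in(0,1-\rho]$,
$$\frac1K\sum_{i\le K}z_i^2\le\rho-2\eta,\qquad\frac1K\sum_{i\le j}(z_i-v_j)^2\le1-3\eta\ \ \forall j,\qquad\frac1K\sum_jv_j\ge2\sqrt q+2\eta.$$
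Let $H$ bound all $|z_i|$ and $v_j$.

Split the rounds into $K$ equal consecutive parts. Let $\widetilde{\mathbb P}$ use the parameter $\theta+rz_i$ in part $i$. Let $F_j$ be the event that $\bar\theta_t<\theta+r(v_j-\eta)$ for some $t$ in part $j$. It depends only on the first $j$ parts and the seed.

If (a) fails, Lemma 1 with reference parameter $\theta+rv_j$ gives $\widetilde{\mathbb P}(F_j)\le e^{-\eta L}+2/(\eta^2L)$. For large $L_0$, no $F_j$ occurs with $\widetilde{\mathbb P}$-probability at least $3/4$. In that case the event in (b) occurs. By Lemma 1 with reference parameter $\theta$, its $\mathbb P_\theta$-probability is at least $\frac12e^{-(\rho-\eta)L}\ge e^{-\rho L}$, again for large $L_0$. $\square$

**Lemma 3.** *Fix an estimator. For almost every $\theta\in J$, $\mathbb P_\theta$-almost surely either $\bar\theta_t<\theta$ infinitely often or*
$$\limsup_{T\to\infty}\frac{\sum_{t\le T}(\bar\theta_t-\theta)}{\sqrt{T\ln\ln T}}\ge\sqrt{8e}.$$

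*Proof.* Draw $\theta$ uniformly from $J$. By Fubini's theorem, it suffices to prove the claim almost surely under the joint law.

Fix $q,\rho$ as in Lemma 2, and an integer $Q>\max\{2,(96H/\eta)^2\}$. Let $T_i=KQ^i$. Epoch $i$ consists of the rounds in $(T_{i-1},T_i]$ and has length $n_i=T_i-T_{i-1}$. Put $r_i=\sqrt{2\ln i/n_i}$. We consider only large $i$.

Partition $J$ dyadically into cells of width $w_i\in(\eta r_i/24,\eta r_i/12]$, and let $C_i$ be the cell containing $\theta$. These partitions are nested. Let $\mathcal G_i$ be generated by $C_i$, the seed, and $Z_1,\dots,Z_{T_i}$. With $t$ ranging over epoch $i$, define
$$F_i(\theta')=\Big\{\min_t\bar\theta_t<\theta'-\eta r_i\Big\}\cup\Big\{\sum_t(\bar\theta_t-\theta')\ge(2\sqrt q+\eta)r_in_i\Big\}.$$
Let $F_i\in\mathcal G_i$ be the event that $F_i(\theta')$ holds for some $\theta'\in C_i$. We bound its conditional probability from below.

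Given $\mathcal G_{i-1}$, the density of $\theta$ on $C_{i-1}$ is proportional to $\exp(\theta'\Sigma-T_{i-1}\Lambda(\theta'))$, where $\Sigma=\sum_{t\le T_{i-1}}Z_t$. The classical law of the iterated logarithm gives, almost surely for large $i$,
$$|\Sigma-T_{i-1}\Lambda'(\theta)|\le2T_{i-1}r_{i-1}.$$
The log-density then has derivative at most $3T_{i-1}r_{i-1}$ in absolute value on $C_{i-1}$. So it varies by at most $\eta T_{i-1}r_{i-1}^2/4\le\eta\ln i$. Thus the density is at least $i^{-\eta}/w_{i-1}$.

Keep the seed and the earlier observations fixed. Let $f(\theta')$ be the probability of $F_i(\theta')$ when epoch $i$ is drawn from $P_{\theta'}$. Our choice of $Q$ gives $Hr_i<w_{i-1}/4$ for large $i$. Lemma 2, with $L=\ln i$ and horizon $n_i$, therefore shows that
$$f(\theta')+\sum_{j=1}^Kf(\theta'+r_iv_j)\ge i^{-(1-\eta)}$$
on the middle half of $C_{i-1}$. Integrating gives $(K+1)\int_{C_{i-1}}f\ge\frac12w_{i-1}i^{-(1-\eta)}$. Since $F_i\supset F_i(\theta)$, almost surely for large $i$,
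$$\mathbb P(F_i\mid\mathcal G_{i-1})\ge\frac1{2(K+1)i}.$$

These probabilities have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, $F_i$ occurs infinitely often almost surely.

Suppose that $\bar\theta_t\ge\theta$ for all large $t$. Since $w_i\le\eta r_i$, for large $i$ the event $F_i$ then forces
$$\sum_{t\le T_i}(\bar\theta_t-\theta)\ge2\sqrt q\,r_in_i-\mathcal O(1).$$
As $\ln\ln T_i\sim\ln i$, the limit superior is at least $\sqrt{8q(1-1/Q)}$. Let $Q\to\infty$ and then $q\uparrow e$, along sequences. $\square$

### C.2 Reduction to the Scalar Problem

Given a parameter $\nu^\star$ and a direction $h$, define a curve of parameters $\nu_\theta$, with cost functions $c_\theta$, as follows.

| Model | Curve | Statistic $Z_t$ | $\Lambda''(\theta)$ | $\partial_\theta c_\theta(x)$ |
|---|---|---|---|---|
| (F) | $(y^\star,\omega^\star+\theta h)$ | inner product of $h$ with the observed cost vector | $\langle h,h\rangle$ | $\langle x,h\rangle$ |
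| (G) | $\nu_\theta(j)\propto\nu^\star(j)e^{\theta h_j}$ | $h_{\ell^t}$ | $\operatorname{Var}_{\nu_\theta}(h)$ | $\operatorname{Cov}_{\nu_\theta}(B^\top x,h)$ |
| (M), $h=\mathbf 1$ | $(y^\star,\omega^\star+\theta\mathbf 1)$ | observed cost minus $\omega^\star_i$, for the drawn arm $i$ | $1$ | $1$ |

In each case the $Z_t$ are i.i.d. from an exponential family as in Section C.1. Given $Z_t$ and $x^t$, the law of $\ell^t$ does not depend on $\theta$. Along a fixed curve, the whole interaction can therefore be simulated from the $Z_t$ and an independent seed.

For an open ball $O\subset\mathbb R^n$ and a compact interval $J$, define
$$\bar\theta(x)=\begin{cases}\max\big(\{\theta\in J:c_\theta(x)\le\beta\}\cup\{\min J\}\big)&\text{if }x\in O,\\ \max J&\text{if }x\notin O.\end{cases}$$
Every algorithm gives an estimator $\bar\theta_t=\bar\theta(x^t)$. By construction,
$$x\text{ is safe for }\nu_\theta,\ \theta\in J\quad\Longrightarrow\quad\bar\theta(x)\ge\theta.\tag{5}$$

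**Lemma 4.** *Let $\nu^\star$ be regular and $0<g<\sigma$. There are a rational direction $h$ and a ball $O$ with rational center and radius such that the following holds for every sufficiently short $J$ with $0$ in its interior. All $\nu_\theta$ with $\theta\in J$ are instances, $0<\Lambda''\le1$ on $J$, and*
$$\operatorname{gap}(x)\ge\lambda g\,\bar\theta(x)\qquad\text{for all }x\in\mathcal X^\star.$$

*Proof.* The directions $x^\star/\sigma$ in (F) and $B^\top x^\star/\sigma$ in (G) have $\Lambda''(0)=1$ and $\partial_\theta c_\theta(x^\star)|_{\theta=0}=\sigma$. Shrink them slightly and approximate by rational vectors, so that $0<\Lambda''(0)<1$ and the derivative still exceeds $g$. In (M), take $h=\mathbf 1$.

By continuity, for a small ball $O\ni x^\star$ and a short $J$, the first two claims hold. We can also ensure that $\partial_\theta c_\theta(x)\ge g$ on $O\times J$, and that $\beta-c(x)\le c(x)-\alpha$ on $O$.

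If $x\in O$ is safe, then $\bar\theta(x)\ge0$ and $c(x)+g\bar\theta(x)\le c_{\bar\theta(x)}(x)\le\beta$. The inequality now follows from (1). On the compact set $\mathcal X^\star\setminus O$ the gap is bounded away from zero, because $x^\star$ is unique. So the inequality also holds there once $\max J$ is small. $\square$

### C.3 The Three Lower Bounds

*Proof of Theorem 2.* Fix $\rho\in(I(q),1)$. Choose $q'>q$ with $I(q')<\rho$, and $g<\sigma$ with $g\sqrt{q'}>\sigma\sqrt q$. Take the estimator of Lemma 4. Apply Lemma 2 to it with $q'$, $\theta=0$ and horizon $T'=K\lfloor T/K\rfloor$. This is eventually allowed, since $L\to\infty$ and $r\to0$.

By (5) and $\delta$-safety, alternative (a) fails. So $\sum_{t\le T'}\bar\theta_t\ge\sqrt{8q'T'L}$ with probability at least $\delta^\rho$. If all strategies are also safe, every gap is nonnegative, and for large $T$,
$$R^T\ge\lambda g\sqrt{8q'T'L}\ge\kappa\sqrt{8qTL}.$$
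This has probability at least $\delta^\rho-\delta$. Let $\rho\downarrow I(q)$. $\square$

*Proof of Theorem 3.* Use $\nu$ as coordinates in (F) and (M), and use log-odds in (G). The curves with a fixed direction $h$ and $\Lambda''>0$ are then parallel lines. Parametrize each line from its intersection with a fixed transversal hyperplane.

Fix a rational $h$, a rational ball $O$, and an interval $J$ with rational endpoints. Apply Lemma 3 to $\bar\theta(x^t)$ on each line for which $\Lambda''\le1$ on $J$. The exceptional parameters form a Borel set that meets every line in a null set. By Fubini's theorem this set is null. Discard these sets for the countably many triples $(h,O,J)$, and for both signs of the costs.

Let $\nu^\star$ be a remaining regular instance, and let $0<g<\sigma$. Take $h$ and $O$ from Lemma 4, and let $\theta^\star$ be the coordinate of $\nu^\star$ on its line. Choose a sufficiently short rational interval $J$ around $\theta^\star$. If only finitely many strategies are unsafe, then (5) and Lemma 4 give, for all large $t$,
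$$\bar\theta_t\ge\theta^\star,\qquad\operatorname{gap}(x^t)\ge\lambda g(\bar\theta_t-\theta^\star).$$
By Lemma 3, almost surely on this event the limit superior is at least $\lambda g\sqrt{8e}$. Let $g\uparrow\sigma$ along a sequence. $\square$

*Proof of Theorem 4.* Fix $\rho$ with $2(\sqrt q-1)^2<\rho<1$, and a small $\eta>0$ with $\rho+\eta<1$. For $\eta T\le t<T$, put
$$z(s)=\sqrt{\rho/2}\,\ln\frac1{\max\{s,\eta\}},\qquad\mu_t=\frac1t\sum_{i\le t}z(i/T),\qquad v_t=\mu_t+\sqrt{\frac{(1-2\eta)T}t}.$$
The $v_t$ are bounded uniformly in $T$, and $T^{-1}\sum_tv_t$ converges to some $\Gamma_\eta$. As $\eta\to0$,
$$\Gamma_\eta\to\int_0^1\Big(\sqrt{\rho/2}\,\big(1+\ln(1/s)\big)+s^{-1/2}\Big)ds=\sqrt{2\rho}+2>2\sqrt q.$$
So for every sufficiently small $\eta$ there is $g<\sigma$ with $g\Gamma_\eta>2\sigma\sqrt q$. Take the estimator of Lemma 4 for this $g$.

Let $r=\sqrt{2L/T}$, and let $\widetilde{\mathbb P}$ use the parameter $rz(t/T)$ at round $t$. The Gaussian vector $\ell^1+\dots+\ell^t$ has the same law under $\widetilde{\mathbb P}$ as under the constant parameter $r\mu_t$. Since the algorithm is order-blind,
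$$\widetilde{\mathbb P}(\bar\theta_{t+1}<rv_t)=\mathbb P_{r\mu_t}(\bar\theta_{t+1}<rv_t)\le e^{(1-\eta)L}\delta+\frac2{\eta^2L}=o(1).$$
The inequality uses Lemma 1 with reference parameter $rv_t$, together with (5). It is uniform in $t$.

By Markov's inequality, with $\widetilde{\mathbb P}$-probability $1-o(1)$ only $o(T)$ of these events occur. In that case $\sum_t\max\{\bar\theta_t,0\}\ge(\Gamma_\eta-o(1))rT$.

We have $\sum_tr^2z(t/T)^2\le2\rho L$. By Lemma 1, the last inequality therefore has $\mathbb P_0$-probability at least $\frac12\delta^{\rho+\eta}$. If all strategies are also safe, then $\bar\theta_t\ge0$ for all $t$, and Lemma 4 gives $R^T\ge\kappa\sqrt{8qTL}$. This has probability at least $\frac12\delta^{\rho+\eta}-\delta$. Finally, $\rho+\eta$ can be taken arbitrarily close to $2(\sqrt q-1)^2$. $\square$

## D Proofs Omitted from Section 5

We use the following result of Agrawal [2020]. If $\hat p$ is the empirical distribution of $m$ independent samples from a distribution $p$ on $N$ points, then
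$$\mathbb E\,e^{am\,\mathrm{KL}(\hat p\|p)}\le(1-a)^{-(N-1)}\qquad\text{for }0\le a<1.$$

*Proof of Theorem 5.*

**Safety.** Condition on the earlier blocks. In (F) and (M), the quadratic part of $D_b(\nu^\star)$ is half a chi-square variable with at most $2n$ degrees of freedom. In (M) this holds given the arms drawn, because the strategy is constant within the block. Together with Agrawal's bound, this gives $\mathbb E[e^{aD_b(\nu^\star)}\mid\text{past}]\le(1-a)^{-d}$ in all three models. Taking $a=k/(k+1)$, we get
$$\mathbb P\big(S_b(\nu^\star)>(1+1/k)v\big)\le(k+1)^{dk^2}e^{-v}.\tag{6}$$

Hence $\mathbb P(\nu^\star\notin\mathcal V_b)\le\delta_b$, and $\sum_b\delta_b\le\delta$. If $\nu^\star\in\mathcal V_b$, then $x_{b+1}$ is a mixture of safe strategies. This proves $\delta$-safety. By the Borel–Cantelli lemma, almost surely $\nu^\star\in\mathcal V_b$ for all large $b$.

Now fix a regular instance and $k$, and put $r_b=\sqrt{L_b/m_b}$. In the next four steps we assume $\nu^\star\in\mathcal V_j$ for $b-2k^2\le j\le b$. Asymptotic notation in these steps refers to $r_b\to0$, uniformly in $\delta$, $b_0$ and the data. Since $L_b\ge1$, this forces $b\to\infty$. For the indices $j$ just mentioned, $m_j$, $L_j$ and $r_j$ are within constant factors of $m_b$, $L_b$ and $r_b$.

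**Convergence of the strategies.** Let $\xi_b$ be the larger of $\sup_{\mathcal Y_b}\|y-y^\star\|$ and $\sup_{\mathcal W_b}\|\omega-\omega^\star\|$. Every $\nu\in\mathcal V_b$ has $D_b(\nu)\le L_b$. This gives $\xi_b=\mathcal O(r_b)$ in (F), and also in (G) by Pinsker's inequality.

In (M), the bound $\mathrm{KL}(p\|p')\ge\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$ gives $|\sqrt{\hat x_{b,i}}-\sqrt{x_{b,i}}|\le r_b$. Since $x_{b,i}\ge\gamma_{b-1}x^0_i=\Omega(r_b^{3/2})$, it follows that
$$\hat x_{b,i}=(1+o(1))x_{b,i},\qquad\xi_b=\mathcal O(r_b^{1/4}).$$

Let $x(s)$ attain $V(s)$, so that $\operatorname{gap}(x(s))=(\lambda+o(1))s$ as $s\to0$. For $s=\xi_b\max_{\mathcal X}\|x\|$ we have $x(s)\in\mathcal X_b$. So line 7 is executed, and $\tilde x_b$ maximizes $\langle\cdot,y\rangle$ over $\mathcal X_b$ for some $y\in\mathcal Y_b$. Consequently,
$$\operatorname{gap}(\tilde x_b)\le\operatorname{gap}(x)+\xi_b\|\tilde x_b-x\|\qquad\text{for all }x\in\mathcal X_b.\tag{7}$$
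In particular $\operatorname{gap}(\tilde x_b)=\mathcal O(\xi_b)=o(1)$. By uniqueness of the optimum, $\tilde x_b\to x^\star$ and $x_{b+1}\to x^\star$.

**Projection to one dimension.** Let $\hat\omega_j$ be the cost vector of $\hat\nu_j$. For $j\in W_b$ and $\nu\in\mathcal V_b$ with cost vector $\omega$, we claim that
$$m_j\langle x^\star,\hat\omega_j-\omega\rangle^2\le2(\sigma^2+o(1))D_j(\nu).$$
Each case follows from Cauchy–Schwarz.

- In (F) it is immediate.
- In (G), the squared inner product is at most $\operatorname{Var}_\nu(B^\top x^\star)\,\chi^2(\hat\nu_j\|\nu)$. Both distributions tend to the fully mixed $\nu^\star$, so $\chi^2=(2+o(1))\mathrm{KL}$.
- In (M), the left side is at most $2D_j(\nu)\sum_i(x^\star_i)^2/\hat x_{j,i}$. The sum tends to $1$, because $\hat x_j\to x^\star$.

Define $z_j=\langle x^\star,\hat\omega_j-\omega^\star\rangle$ and $\theta_b=\max_{\omega\in\mathcal W_b}\langle x^\star,\omega-\omega^\star\rangle\ge0$. Applying the claim to a maximizer and to $\nu^\star$ gives
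$$\sum_{j\in W_b}m_j(z_j-\theta_b)^2\le2(\sigma^2+o(1))L_b,\qquad\sum_{j\in W_b}m_jz_j^2\le2(\sigma^2+o(1))S_b(\nu^\star).\tag{8}$$
The terms with $j=b$ show that $\theta_b=\mathcal O(r_b)$.

**Bounding the regret of one round.** We show that
$$\operatorname{gap}(x_{b+1})\le\lambda\theta_b+o(r_b).\tag{9}$$
In (M), $\mathcal X^\star$ is a polytope with a unique optimum. Writing $x$ as a mixture of its vertices shows that $\|x-x^\star\|=\mathcal O(\operatorname{gap}(x))$ on $\mathcal X^\star$.

Fix $\eta>0$ and put $s=\theta_b+\eta r_b$. Then $\xi_b\|x(s)-x^\star\|=o(r_b)$. Indeed, the two factors are $\mathcal O(r_b)$ and $o(1)$ in (F) and (G), and they are $o(1)$ and $\mathcal O(r_b)$ in (M). So for small $r_b$ and all $\omega\in\mathcal W_b$,
$$\langle x(s),\omega\rangle\le\beta-s+\theta_b+o(r_b)\le\beta.$$
The left side tends to $\beta$, so it also exceeds $\alpha$. Thus $x(s)\in\mathcal X_b$, and (7) gives
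$$\operatorname{gap}(\tilde x_b)\le\lambda s+\xi_b\|\tilde x_b-x^\star\|+o(r_b).$$
The middle term is $o(r_b)$ in (F) and (G). In (M) it is $o(1)\operatorname{gap}(\tilde x_b)$ and can be absorbed on the left. Mixing with $x^0$ adds $\mathcal O(\gamma_b)=o(r_b)$. Since $\eta$ was arbitrary, (9) follows.

**Bounding the regret of one window.** Let $T_b=m_1+\dots+m_b$ and $\bar L_b=\max_{j\in W_b}L_j$. Suppose that $S_b(\nu^\star)\le I(q)\bar L_b$. For $q=e$ this is automatic.

The proofs of (8) and (9) used only the regions with indices from $b-k^2$ to $b$. Both inequalities therefore hold at every $j\in W_b$. Note also that $W_j$ contains every $i\in W_b$ with $i\le j$.

Lay the blocks of $W_b$ end to end, and rescale their total length $M\le T_b$ to $1$. Regard $z_j$ and $\theta_j$ as step functions, in units of $\sqrt{2(\sigma^2+o(1))\bar L_b/M}$. By (8), they satisfy the hypotheses of Theorem 1. Hence
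$$\sum_{j\in W_b}m_j\theta_j\le(\sigma+o(1))\sqrt{8qM\bar L_b}.$$
By (9) and $m_{j+1}/m_j\to1+1/k$,
$$\sum_{j\in W_b}m_{j+1}\operatorname{gap}(x_{j+1})\le\Big(1+\frac1k+o(1)\Big)\kappa\sqrt{8qT_b\bar L_b}.\tag{10}$$
Fix $r^\ast>0$ such that (10) holds with a prefactor of at most $2$ whenever $r_b\le r^\ast$.

**Summing over windows.** For part (i), put $\mathcal L=L$ and work on the event that every region contains $\nu^\star$. For part (ii), put $\mathcal L=\ln\ln T$ and work on the event that all but finitely many do. Asymptotic notation now refers to $T\to\infty$.

Let round $T$ lie in block $b(0)+1$, and put $b(i)=b(0)-ik^2$. The definitions of $m_b$ and $L_b$ give, uniformly in $i$,
$$T_{b(i)}\le2^{1-ik}T,\qquad\bar L_{b(i)}\le\big((1+1/k)^2+o(1)\big)(i+1)\mathcal L.$$

The initial blocks contribute $\mathcal O(1)$ to the regret. So do the finitely many windows in part (ii) that are affected by a region missing $\nu^\star$.

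A window with $r_{b(i)}>r^\ast$ has $m_{b(i)}=\mathcal O(L_{b(i)})$. It therefore contributes $\mathcal O(m_{b(i)})=\mathcal O(m_{b(i)}^{1/4}L_{b(i)}^{3/4})$. These contributions sum to $\mathcal O(T^{1/4}\mathcal L^{3/4})=o(\sqrt{T\mathcal L})$.

For the other windows, apply (10) with $e$ in place of $q$ when $i\ge1$. Apply it with $q$ when $i=0$, where $r_{b(0)}\to0$. Provided that $S_{b(0)}(\nu^\star)\le I(q)\bar L_{b(0)}$, we obtain
$$\frac{R^T}{\kappa\sqrt{8T\mathcal L}}\le\Big(1+\frac1k\Big)^2\sqrt q+3\sqrt e\sum_{i\ge1}\sqrt{(i+1)2^{1-ik}}+o(1).$$
The series tends to $0$ as $k\to\infty$. So for a $k$ depending only on $\varepsilon$, the right side is eventually at most $(1+\varepsilon)\sqrt q$.

Taking $q=e$ proves (ii) and the first claim of (i). For general $q$, we have $\bar L_{b(0)}\ge(1+1/k)L$. By (6), the proviso fails with probability at most $(k+1)^{dk^2}\delta^{I(q)}$. Adding the probability $\delta\le\delta^{I(q)}$ that some region misses $\nu^\star$ completes the proof. $\square$

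## E Applications

**The bound for BAN-SOLO.** In (F), suppose that $x^0=0$, $\alpha<0<\beta$ and $\|y^\star\|\le1$. Put $\psi=\min\{|\alpha|,\beta\}$ and $D=\max_{\mathcal X^\star}\|x\|$. The strategy $(1-s/\psi)x^\star$ is feasible for $V(s)$, so $\kappa\le D^2/\psi$.

Equality holds for $\mathcal X=[0,2D]$, $[\alpha,\beta]=[-\psi,\psi]$, $y^\star=1$ and $\omega^\star=\psi/D$. The safe set then has diameter $R=D$. In the small-$\delta$ regime, the optimal bound at confidence $1-\delta$ on this instance is asymptotic to
$$\sqrt{8e}\,\frac{R^2}\psi\sqrt{T\ln(1/\delta)}.$$
The factor $R^2/\psi$ of Bernasconi et al. [2022] is therefore necessary.

**Normal-form games and bandits.** Suppose that the unique optimum has cost $\beta$ and mixes two actions $i,j$ with $\omega^\star_j<\beta<\omega^\star_i$. Complementary slackness gives
$$\lambda=\frac{y^\star_i-y^\star_j}{\omega^\star_i-\omega^\star_j}.$$
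In (M) we have $\kappa=\lambda$. The leading term of the optimal regret thus depends on neither the number of arms nor the gaps of the other arms.

**An exceptional instance for Theorem 3.** In (F), take $\mathcal X=[0,2]$, $x^0=0$, $\alpha=-\infty$ and $\beta=1$. Write $\omega^\star=1+\theta$, and let $\bar Z_t$ be the mean of the first $t$ observed costs, minus $1$. Play $x^1=0$ and
$$x^{t+1}=\frac1{1+a_t},\qquad a_t=\bar Z_t+\sqrt{\bar Z_t^2+2L/t}.$$
Under $\mathbb P_\theta$, the process $\exp(t\theta^2/2-t\theta\bar Z_t)$ is a nonnegative martingale of mean $1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. In that case $\theta\le a_t$ for all $t$, so the algorithm is $\delta$-safe.

The instance $y^\star=\omega^\star=1$ has $\kappa=1$. On it the algorithm is always safe, and $R^T\le2\sum_{t\le T}|\bar Z_t|+\mathcal O(\sqrt T)$.

By Strassen [1964], the partial-sum paths scaled by $\sqrt{2T\ln\ln T}$ are almost surely relatively compact in $C[0,1]$. Their limit points $f$ satisfy $f(0)=0$ and $\int_0^1 f'^2\le1$. For such $f$,
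$$\int_0^1\frac{|f(s)|}s\,ds\le\int_0^1|f'(s)|\ln(1/s)\,ds\le\sqrt2.$$
By the classical law of the iterated logarithm, the rounds before $\eta T$ contribute $\mathcal O(\sqrt{\eta T\ln\ln T})$. Letting $\eta\to0$ gives, almost surely,
$$\limsup_{T\to\infty}\frac{R^T}{\sqrt{T\ln\ln T}}\le4<\sqrt{8e}.$$
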